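# Testing Conditional Independence in Polynomial Time under Hierarchical Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence tests based on neural networks have detection rates free of the dimension $m$ of the conditioning vector, provided that the regression functions follow a hierarchical interaction model. We study which rates survive when the test must run in polynomial time. Let $\vartheta\ge1$ be the smoothness and $m_*$ the order of the model. Under the noisy XOR conjecture, no polynomial-time test improves on the rate $n^{-4\vartheta^2/(4\vartheta^2+m)}$ by a power of $n$, even if $m$ is fixed, $m_*=1$ and the conditioning variables are independent. For independent conditioning variables, we construct polynomial-time rank tests that attain, up to logarithms and under a mild side condition, the rate
$$n^{-1/2}+n^{-4\vartheta/(4\vartheta+D)},\qquad D=\min\{m,\ m_*+(2m-m_*)/\vartheta\}.$$
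The two bounds match for Lipschitz models. For every $\vartheta$ and all but at most $m_*-1$ values of $m$, we also prove unconditionally that no U-statistic of order up to a small power of $n$ has a better exponent. When $\vartheta\le2$, this is the exponent for unstructured smooth functions of $m$ variables.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(\mathbf X,\mathbf Y,\mathbf Z)$, where $\mathbf X\in\mathbb R^p$, $\mathbf Y\in\mathbb R^q$ and $\mathbf Z\in\mathbb R^m$ have continuous marginal distributions. We study the problem
$$\mathbb H_0:\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z\qquad\text{versus}\qquad\mathbb H_1:\mathbb H_0\text{ is false}.\tag{1}$$

No valid test of (1) has nontrivial power unless the null hypothesis is restricted (Shah and Peters, 2020). A smoothness restriction alone gives rates that deteriorate quickly with $m$. Chang et al. (2025) address both difficulties. They transform each coordinate to normality, assume that the regression functions follow the generalized hierarchical interaction model of Bauer and Kohler (2019), fit neural networks, and examine the largest residual covariance. If the model is built from $\vartheta$-smooth functions of $m_*$ variables, their test detects covariances of order $n^{-\kappa/2}$, up to logarithms, for any $\kappa<4\vartheta/(4\vartheta+m_*)$. The exponent does not involve $m$.

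This guarantee concerns the global minimizer of a nonconvex criterion. We ask whether any test that runs in polynomial time, with or without neural networks, can have it. Write
$$\gamma(x)=\frac{4\vartheta}{4\vartheta+x},\qquad D_*=m_*+\frac{2m-m_*}{\vartheta},\qquad D=m\wedge D_*.\tag{2}$$
Our findings are as follows.

(a) Under the noisy XOR conjecture, no polynomial-time test has a detection exponent above $\gamma(m/\vartheta)$. The curse of dimensionality therefore persists, already for $m_*=1$. The same holds for estimating the regression function.

(b) Explicit polynomial-time rank tests attain the exponent $\frac12\wedge\gamma(D)$. For $\vartheta=1$ this matches (a). If $\vartheta=m_*=1$ and $m=20$, for example, the optimal rate is $n^{-1/2+o(1)}$ in unlimited time and $n^{-1/6+o(1)}$ in polynomial time.

(c) With no conjecture, U-statistics of order $n^c$ cannot exceed $\gamma(D)$, apart from at most $m_*-1$ values of $m$. The exponent has a transition at $\vartheta=2$. Up to this smoothness the hierarchy gives no gain at all. Beyond it, the effective dimension is about $2m/\vartheta$ for large $m$.

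(d) If $m$ grows as a power of $n$, as Chang et al. (2025) allow, then under the conjecture some residual covariances of constant size cannot be detected in polynomial time.

For $\vartheta>1$ the exponents in (a) and (b) differ, by a factor tending to $\vartheta\wedge2$ as $m\to\infty$. Result (c) indicates that (b) is the true exponent, but it does not cover all algorithms.

Minimax conditional independence testing under smoothness is studied by Neykov et al. (2021). Robins et al. (2008, 2009) obtain the exponent $\frac12\wedge\gamma(m)$ for the expected conditional covariance over Hölder classes with a known design density. Our first test is a rank version of their estimator. Dimension-free regression rates for composite functions are due to Horowitz and Mammen (2007), Baraud and Birgé (2014), Bauer and Kohler (2019) and Schmidt-Hieber (2020), among others. These results do not constrain the running time. Our second test combines local adaptation to the inner functions, as in Juditsky et al. (2009), with the variance weights of Hartley et al. (1969).

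Hardness results for learning networks and index models include Daniely and Vardi (2021), Song et al. (2021), Chen et al. (2022) and Damian et al. (2024). There the input dimension diverges, and the proof of (d) adapts the encoding of Daniely and Vardi. In (a) and (c) the dimension is fixed, and the hard instance is stored in the fine oscillations of univariate components. We know of no earlier computational bound on the rate exponent in that setting. The link between XOR problems and low-rank tensors is from Barak and Moitra (2016). Result (c) uses the low-degree method (Hopkins, 2018; Brennan et al., 2021). Its main step is a moment bound for random oscillatory integrals, in the spirit of Berman (1973) and Kahane (1985).

Section 2 describes the model and Section 3 the tests. Section 4 states the theorems. The proofs are in Appendices A–H.

*Notation.* Let $[k]=\{1,\dots,k\}$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. We write $|\cdot|_2$, $|\cdot|_\infty$ and $\|\cdot\|_{\rm F}$ for the Euclidean, entrywise maximum and Frobenius norms, and $\circ$ for the entrywise product. Constants $C$ may depend on the fixed model parameters but not on $(n,p,q)$. The relation $x\lesssim y$ means $x\le Cy$, and $x\preceq y$ means $x\le C(\log n)^Cy$. With $\tilde\vartheta=\lceil\vartheta\rceil-1$, the norm $\|h\|_\vartheta$ is the largest of the suprema of the partial derivatives of $h$ of order at most $\tilde\vartheta$ and the $(\vartheta-\tilde\vartheta)$-Hölder constants of those of order $\tilde\vartheta$.

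## 2 Coordinatewise Gaussianization and the Regression Model

Let $U_j=\Phi^{-1}\{F_{\mathbf X,j}(X_j)\}$, where $F_{\mathbf X,j}$ is the distribution function of $X_j$. Define $V_k$ from $Y_k$ and $W_l$ from $Z_l$ in the same way. Put
$$f_j(\mathbf W)=\mathbb E(U_j\mid\mathbf W),\qquad g_k(\mathbf W)=\mathbb E(V_k\mid\mathbf W),$$
$$\Omega_{j,k}=\mathbb E[\{U_j-f_j(\mathbf W)\}\{V_k-g_k(\mathbf W)\}].$$
The matrix $\boldsymbol\Omega$ vanishes under $\mathbb H_0$. As in Chang et al. (2025), alternatives are measured by $|\boldsymbol\Omega|_\infty$.

**Definition 1.** Fix $\vartheta\ge1$, $m_*\in[m]$, integers $K\ge1$ and $\ell\ge0$, and $B\ge1$. Let $\mathcal H$ be the set of $h:\mathbb R^{m_*}\to\mathbb R$ with $\|h\|_\vartheta\le B$. Set
$$\mathcal F_0=\{\mathbf w\mapsto h(\mathbf{Aw}):h\in\mathcal H,\ \mathbf A\in\mathbb R^{m_*\times m},\ |\mathbf A|_\infty\le B\},$$
$$\mathcal F_{l+1}=\Big\{\sum_{s=1}^Kh_s(F_{s,1},\dots,F_{s,m_*}):h_s\in\mathcal H,\ F_{s,t}\in\mathcal F_l\Big\}.$$
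The hierarchical interaction model of order $m_*$ and level $\ell$ is $\mathcal F=\mathcal F_\ell$.

We take $B$ so large that some member of $\mathcal H$ equals its first argument on $[-1,1]^{m_*}$. Then $\mathcal F$ contains every function of lower order or lower level that is bounded by one. For fixed $m$, the chain rule gives $\|F\|_\vartheta\lesssim1$ on $\mathcal F$.

**Condition 1.** All the functions $f_j$ and $g_k$ belong to $\mathcal F$.

For fixed $m$ this is Condition 1 of Chang et al. (2025), up to the values of the constants. They also require Lipschitz components, so nothing is lost by taking $\vartheta\ge1$.

Let $\mathcal P$ be the set of laws satisfying Condition 1, and let $\mathcal P^{\rm ind}$ be the subset on which $\mathbf Z$ has independent components. A sequence of tests *attains the exponent* $\tau$ on such a set if its type I error tends to zero uniformly, and its type II error tends to zero uniformly over $|\boldsymbol\Omega|_\infty\ge n^{-\tau}$. No exponent above $1/2$ is attainable, as the bivariate normal submodel shows.

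A *polynomial-time test* is a randomized algorithm that is given the ranks, may read digits of the data, and stops in time polynomial in $(n,p,q)$. The elementary functions and distributions used below can be evaluated and sampled with negligible error in polynomial time, and we ignore this rounding.

Let $\hat U_{i,j}=\Phi^{-1}\{\operatorname{rank}(X_{i,j})/(n+1)\}$, and define $\hat V_{i,k}$ likewise. For $\mathbf Z$ we use randomized scores. For each $l$, draw $n$ new independent standard normal variables and arrange them in the same order as $Z_{1,l},\dots,Z_{n,l}$. Call the result $\tilde W_{1,l},\dots,\tilde W_{n,l}$. On $\mathcal P^{\rm ind}$, the vectors $\tilde{\mathbf W}_i$ are independent $\mathcal N(\mathbf 0,\mathbf I_m)$.

## 3 Testing for Conditional Independence

Divide the sample into $\lceil8\log(npq)\rceil$ blocks of equal size, discarding any remainder, and compute the scores within each block. We have $\Omega_{j,k}=(v_+-v_-)/4$, where
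$$v_\pm=\mathbb E\{\operatorname{Var}(U_j\pm V_k\mid\mathbf W)\}.$$
In each block, estimate $v_\pm$ by one of the two methods below. Let $\hat\Omega_{j,k}$ be the median of $(\hat v_+-\hat v_-)/4$ over the blocks. To attain the exponent $\tau$, reject $\mathbb H_0$ when $|\hat{\boldsymbol\Omega}|_\infty>n^{-\tau}/2$.

In the rest of this section $n$ denotes the block size, $R=10(\log n)^{1/2}$, and $\hat{\mathbf S}$ is the vector with entries $\hat U_{i,j}\pm\hat V_{i,k}$.

### 3.1 Test based on a Second-Order U-statistic

Let $b=n^{-2/(4\vartheta+m)}$, and cover $[-R,R]^m$ by a grid of cubes of side $b$. Consider the functions that are polynomials of degree at most $\tilde\vartheta$ on each cube and vanish elsewhere. Let $\Pi(\cdot,\cdot)$ be the kernel of the orthogonal projection onto this space in $L^2\{\mathcal N(\mathbf 0,\mathbf I_m)\}$. Let $\boldsymbol\Pi$ have zero diagonal and off-diagonal entries $\Pi(\tilde{\mathbf W}_i,\tilde{\mathbf W}_{i'})/(n-1)$. Set
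$$\hat v=n^{-1}\hat{\mathbf S}^\top(\mathbf I-\boldsymbol\Pi)\hat{\mathbf S}.\tag{3}$$
This estimator ignores the hierarchy.

### 3.2 Test based on Local Search

On a small cube the inner functions of the hierarchy are nearly polynomials. They then have boundedly many parameters, and can be searched exhaustively in polynomial time. Put
$$b=n^{-2/(4\vartheta+D_*)},\qquad L=b^{1/\vartheta},\qquad\eta=b/L.$$
Cover $[-R,R]^m$ by a grid of cubes $Q=\{\mathbf w_Q+L\mathbf u:\mathbf u\in[-1,1)^m\}$.

Let $C_0$ be a large integer constant. A *frame* is an array $(P_{s,t})_{s,t\in[C_0]}$ of polynomial maps $\mathbb R^m\to\mathbb R^{m_*}$ of degree at most $C_0$, with coefficients in $n^{-1}\mathbb Z\cap[-C_0,C_0]$. There are $n^{O(1)}$ frames. Let $\mathcal B$ be a tensor-product B-spline on $\mathbb R^{m_*}$ of order larger than $\vartheta$. The features of a frame are the monomials in $\mathbf u$ of degree at most $C_0$, together with
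$$\prod_{t=1}^{C_0}\mathcal B\{2^{j_t}P_{s,t}(\mathbf u)-\boldsymbol\nu_t\},\qquad s\in[C_0],\quad j_t\ge0,\quad 2^{j_1+\dots+j_{C_0}}\le\eta^{-1}.\tag{4}$$
Here $\boldsymbol\nu_t\in\mathbb Z^{m_*}$ and $|\boldsymbol\nu_t|_\infty\le C2^{j_t}$, with $C$ so large that all omitted translates vanish on $[-1,1]^m$. The number of features is $\preceq\eta^{-m_*}$, and their sum of squares at any point is $\preceq1$. Divide them by a common factor $C(\log n)^C$, so that the feature vector $\boldsymbol\psi(\mathbf u)$ satisfies $|\boldsymbol\psi(\mathbf u)|_2^2\le1/10$.

For a cube $Q$ and a frame, let $\boldsymbol\Psi$ have the rows $\boldsymbol\psi\{(\tilde{\mathbf W}_i-\mathbf w_Q)/L\}^\top$ for $\tilde{\mathbf W}_i\in Q$. Let $\hat{\mathbf S}_Q$ be the corresponding subvector of $\hat{\mathbf S}$. Define
$$\mathbf M=(\mathbf I+\boldsymbol\Psi\boldsymbol\Psi^\top)^{-1},\qquad\boldsymbol\omega=(\mathbf M\circ\mathbf M)^{-1}\mathbf 1,\qquad\mathbf A=\mathbf M\operatorname{diag}(\boldsymbol\omega)\mathbf M,\tag{5}$$
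$$\hat v=\frac1n\sum_Q\ \min_{\text{frames}}\ \hat{\mathbf S}_Q^\top\mathbf A\hat{\mathbf S}_Q.\tag{6}$$
The weights $\boldsymbol\omega$ give $\mathbf A$ a unit diagonal, which removes the bias due to heteroscedasticity. Both (3) and (6) are computable in polynomial time. The polynomial for (6) has a large degree, and we do not propose (6) for practical use.

## 4 Theoretical Analysis

Except in Theorem 3, the dimension $m$ is fixed.

### 4.1 The Proposed Tests

**Theorem 1.** Let $n_0=n/\log(npq)$ be sufficiently large. Each of the following bounds holds with probability at least $1-1/n$.

(i) For every law in $\mathcal P^{\rm ind}$, the estimator based on (3) satisfies
$$|\hat{\boldsymbol\Omega}-\boldsymbol\Omega|_\infty\preceq n_0^{-1/2}+n_0^{-\gamma(m)}.$$

(ii) Suppose that $m_*(\vartheta-1)\le4\vartheta^2$. For every law in $\mathcal P$, the estimator based on (6) satisfies
$$|\hat{\boldsymbol\Omega}-\boldsymbol\Omega|_\infty\preceq n_0^{-1/2}+n_0^{-\gamma(D_*)}.$$

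The restriction in (ii) holds for every $\vartheta$ if $m_*\le16$. Under it, and for $\log(pq)=n^{o(1)}$, one of the two tests attains any given exponent below $\frac12\wedge\gamma(D)$ on $\mathcal P^{\rm ind}$. Neither test needs moment conditions, and part (ii) permits any dependence within $\mathbf Z$.

**Remark 1.** In unlimited time, least squares over a net of the model attains every exponent below $\frac12\wedge\{2\vartheta/(2\vartheta+m_*)\}$ on $\mathcal P$. The standard argument is recalled in Appendix A.3. For $m_*=1$ this benchmark is $1/2$ in every dimension.

### 4.2 Polynomial-Time Tests

Let $r\ge3$ be an integer. For rational $c_1>0$ and $c_2\ge0$, put $N=\lceil n^{c_1}\rceil$ and $\rho=n^{-c_2}/2$. In the noisy $r$-XOR problem one observes $n$ pairs $(\mathbf z_i,y_i)$, where the $\mathbf z_i$ are independent and uniform on $[N]^r$, and $y_i\in\{\pm1\}$. In the *random* case the $y_i$ are independent fair signs. In the *planted* case a uniform $\boldsymbol\sigma\in\{\pm1\}^{r\times N}$ is drawn once, and the $y_i$ are conditionally independent with mean $\rho\prod_{l=1}^r\sigma_{l,z_{i,l}}$.

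**Condition 2** (noisy XOR conjecture). If $1-2c_2<rc_1/2$, then the acceptance probabilities of any randomized polynomial-time algorithm in the two cases differ by $o(1)$.

The inequality says that $n\rho^2$ is polynomially smaller than $N^{r/2}$, the threshold of the known spectral algorithms (Barak and Moitra, 2016). The case $c_2=0$ is the usual assumption on learning sparse parities with noise, which goes back to Feige (2002) and Alekhnovich (2003). The version with one variable from each of $r$ groups follows from the version with uniform $r$-subsets by discarding the other clauses.

Let $P_0$ be the law under which all $p+q+m$ coordinates are independent standard normal. In Theorems 2 and 3, $p$ and $q$ are at most polynomial in $n$.

**Theorem 2.** Let $m\ge3$, $K\ge2^m$ and $\ell\ge2$, and assume Condition 2 for $r=m$. If $\tau>\gamma(m/\vartheta)=4\vartheta^2/(4\vartheta^2+m)$, then every polynomial-time test satisfies
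$$\inf_{P\in\mathcal P^{\rm ind}:\ |\boldsymbol\Omega|_\infty\ge n^{-\tau}}P(\text{reject})\le P_0(\text{reject})+o(1).$$
If Condition 2 is assumed only for $c_2=0$, the conclusion holds for $\tau>4\vartheta^2/m$.

Theorem 2 applies to every order $m_*\ge1$, and it holds even when all marginal distributions are known. The constants $K$ and $\ell$ do not affect the exponent in Remark 1. Hence, for $m_*=1$, a polynomial gap between statistical and computational rates appears as soon as $m>4\vartheta^2$.

For $\vartheta=1$, Theorems 1 and 2 together show that the supremum of the exponents attainable in polynomial time on $\mathcal P^{\rm ind}$ is exactly
$$\frac12\wedge\frac4{4+m}.$$
It is attained by a test that makes no use of the hierarchy.

**Remark 2.** Under the same conditions, no estimator $\hat f$ of $f_1$ that can be computed and evaluated in polynomial time has mean squared $L^2$ error $O(n^{-\tau})$ uniformly on $\mathcal P^{\rm ind}$. Indeed, choose $\tau'\in(\gamma(m/\vartheta),\tau\wedge1)$. The alternatives built for $\tau'$ in Appendix B have $|f_1|\le1$ and $\mathbb Ef_1^2(\mathbf W)\ge n^{-\tau'}$, while $f_1=0$ under $P_0$. Clipping $\hat f$ to $[-1,1]$ and estimating its squared norm from $n^3$ simulated points would distinguish them from $P_0$. Thus, for large $m$, no polynomial-time training algorithm achieves the dimension-free regression rate $n^{-2\vartheta/(2\vartheta+m_*)}$ over the model.

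When $m$ diverges and $\mathbf Z$ has dependent components, a single index is enough for hardness.

**Theorem 3.** Let $n^\varkappa\le m\le n^{O(1)}$ for some $\varkappa>0$. Assume Condition 2 with $c_2=0$ for some odd $r>2/\varkappa$. For any $(\vartheta,m_*,K,\ell)$, there are a constant $c>0$ and laws $P_0'\in\mathcal P$ satisfying $\mathbb H_0$ such that every polynomial-time test satisfies
$$\inf_{P\in\mathcal P:\ |\boldsymbol\Omega|_\infty\ge c}P(\text{reject})\le P_0'(\text{reject})+o(1).$$

### 4.3 U-statistics of Growing Order

A *U-statistic of order $d$* is here any sum of $P_0$-square-integrable functions, each depending on at most $d$ observations. The kernels are otherwise arbitrary. All polynomials of degree $d$ in the data are included.

Write $m=m_1+\dots+m_{m_*}$ with each $m_g\in\{\lfloor m/m_*\rfloor,\lceil m/m_*\rceil\}$, and let
$$D'=\sum_{g=1}^{m_*}\min\Big\{m_g,\ 1+\frac{2m_g-1}{\vartheta}\Big\}.$$
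The same argument attains the minimum in every term, and so $D'=D$, unless $\vartheta>2$ and $(\vartheta-1)/(\vartheta-2)$ lies strictly between $\lfloor m/m_*\rfloor$ and $\lceil m/m_*\rceil$. This excludes at most $m_*-1$ values of $m$. In particular, $D'=D$ whenever $\vartheta\le2$ or $m_*$ divides $m$.

**Theorem 4.** Let $K\ge m$, $\ell\ge2$ and $\tau>\gamma(D')$. There is a constant $c>0$ with the following property. For all large $n$, some prior $\pi$ on $\{P\in\mathcal P^{\rm ind}:|\boldsymbol\Omega|_\infty\ge n^{-\tau}\}$ satisfies
$$\Big|\int\mathbb E_P(T)\,\mathrm d\pi(P)-\mathbb E_{P_0}(T)\Big|\le n^{-c}\{\operatorname{Var}_{P_0}(T)\}^{1/2}$$
for every U-statistic $T$ of order at most $n^c$.

Theorem 4 needs no conjecture. It says that these alternatives move no such statistic by a noticeable fraction of its null standard deviation. When $D'=D$, the exponent agrees with Theorem 1 in both regimes. For $m_*=1$ the prior is supported on additive models with an unknown link.

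## A Proof of Theorem 1

We need three lemmas, proved in Appendices E–G.

**Lemma 1.** For a sample of size $n$, $\mathbb E\sum_i(\hat U_{i,j}-U_{i,j})^2\lesssim\log n$. The same bound holds for $\hat V_{i,k}-V_{i,k}$ and for $\tilde W_{i,l}-W_{i,l}$.

**Lemma 2.** The matrix $\mathbf A$ in (5) is well defined, has unit diagonal, and has its eigenvalues in $[0,2]$. Moreover $\|\mathbf A-\mathbf I\|_{\rm F}\le5\{\operatorname{rank}(\boldsymbol\Psi)\}^{1/2}$, and $(\boldsymbol{\Psi\beta})^\top\mathbf A\boldsymbol{\Psi\beta}\le|\boldsymbol\beta|_2^2$ for all $\boldsymbol\beta$.

**Lemma 3.** Let $F=f\pm g$ with $f,g\in\mathcal F$. For every cube $Q$ of Section 3.2, there are a frame and a vector $\boldsymbol\beta$ such that
$$\sup_{\mathbf u\in[-1,1]^m}|F(\mathbf w_Q+L\mathbf u)-\boldsymbol\beta^\top\boldsymbol\psi(\mathbf u)|\preceq b^\vartheta,\qquad|\boldsymbol\beta|_2^2\preceq1+b^{2\vartheta}\eta^{-m_*}.$$

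It suffices to prove the bounds for one pair $(j,k)$, one sign and one block, with probability tending to one uniformly. Each block estimate of $\Omega_{j,k}$ then fails with probability at most $1/4$. By Hoeffding's inequality the median fails with probability at most $1/(npq)$, and a union bound finishes the proof. From now on $n$ is the block size.

Let $S_i=U_{i,j}\pm V_{i,k}$, $F=f_j\pm g_k$ and $v=v_\pm$. Let $\bar S_i$ be $S_i$ clipped to $[-R,R]$, and put $e_i=\bar S_i-\mathbb E(\bar S_i\mid\mathbf W_i)$. Given all the $\mathbf W_i$ and $\tilde{\mathbf W}_i$, the $e_i$ are independent, centered and bounded by $2R$. With $\mathbf F=\{F(\tilde{\mathbf W}_i)\}_{i\in[n]}$, we have $\hat{\mathbf S}=\mathbf F+\mathbf e+\boldsymbol\Delta$, where
$$\Delta_i=(\hat S_i-S_i)+\{F(\mathbf W_i)-F(\tilde{\mathbf W}_i)\}+(S_i-\bar S_i)-\mathbb E(S_i-\bar S_i\mid\mathbf W_i).$$
The function $F$ is Lipschitz and $\mathbb E(S_i-\bar S_i)^2\lesssim n^{-1}$. Lemma 1 therefore gives $\mathbb E|\boldsymbol\Delta|_2^2\lesssim\log n$. Also $|\mathbb Ee_i^2-v|\lesssim n^{-1/2}$. By the Markov and Chebyshev inequalities, with probability tending to one, all $\tilde{\mathbf W}_i$ lie in $[-R,R]^m$ and
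$$|\boldsymbol\Delta|_2\preceq1,\qquad\big||\mathbf e+\boldsymbol\Delta|_2^2-nv\big|\preceq n^{1/2}.\tag{A.1}$$

### A.1 Proof of Theorem 1(i)

Let $M_0\preceq b^{-m}$ be the rank of $\Pi$, and put $\chi_n=(n+M_0)^{1/2}$. The $\tilde{\mathbf W}_i$ are independent standard normal vectors, so $\mathbb E\Pi^2(\tilde{\mathbf W}_1,\tilde{\mathbf W}_2)=M_0$. As $F$ is bounded,
$$\mathbb E\|\boldsymbol\Pi\|_{\rm F}^2\le2M_0,\qquad\mathbb E|\boldsymbol\Pi\mathbf F|_2^2\lesssim\chi_n^2,\qquad\mathbb E|\boldsymbol\Pi\mathbf e|_2^2\lesssim R^2M_0.$$
The statistic $\mathbf F^\top(\mathbf I-\boldsymbol\Pi)\mathbf F$ has mean $n\|F-\Pi F\|_{L^2}^2\lesssim nb^{2\vartheta}+1$. Its variance is $\lesssim\chi_n^2$ by the variance formula for U-statistics.

Conditioning on the design shows that $\mathbf e^\top(\mathbf I-\boldsymbol\Pi)\mathbf F$ and $\mathbf e^\top\boldsymbol\Pi\mathbf e$ have second moments $\preceq\chi_n^2$. The remaining terms of $n\hat v-|\mathbf e+\boldsymbol\Delta|_2^2$ are bounded by
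$$2|\boldsymbol\Delta|_2\{|(\mathbf I-\boldsymbol\Pi)\mathbf F|_2+|\boldsymbol\Pi\mathbf e|_2\}+|\boldsymbol\Delta|_2^2\|\boldsymbol\Pi\|_{\rm F}.$$
Together with (A.1), this gives $|\hat v-v|\preceq n^{-1/2}+b^{2\vartheta}+n^{-1}b^{-m/2}$ with probability tending to one. The last two terms both equal $n^{-\gamma(m)}$. $\square$

### A.2 Proof of Theorem 1(ii)

Put $M_1=\eta^{-m_*}$. Condition on the design, and suppress the subscript $Q$ on subvectors. There are $n^{O(1)}$ pairs of a cube and a frame. By Lemma 2, Inequality 1 of Appendix D and a union bound, the following hold for all such pairs with probability tending to one:
$$|\mathbf e^\top(\mathbf A-\mathbf I)\mathbf e|\preceq M_1^{1/2},\qquad|(\mathbf A-\mathbf I)\mathbf e|_2\preceq M_1^{1/2},\qquad|\mathbf F^\top\mathbf{Ae}|\preceq(\mathbf F^\top\mathbf{AF})^{1/2}.$$
For the second bound, the linear part of Inequality 1 is applied to each row. By (A.1) we also have $|\mathbf F^\top\mathbf A\boldsymbol\Delta|\preceq(\mathbf F^\top\mathbf{AF})^{1/2}$. Expanding the quadratic form gives
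$$\big|\hat{\mathbf S}^\top\mathbf A\hat{\mathbf S}-|\mathbf e+\boldsymbol\Delta|_2^2-\mathbf F^\top\mathbf{AF}\big|\le\tfrac12\mathbf F^\top\mathbf{AF}+C(\log n)^CM_1^{1/2}.\tag{A.2}$$

For every frame, $\mathbf F^\top\mathbf{AF}\ge0$. For the frame of Lemma 3, Lemma 2 gives
$$\mathbf F^\top\mathbf{AF}\le2|\boldsymbol\beta|_2^2+4|\mathbf F-\boldsymbol{\Psi\beta}|_2^2\preceq1+b^{2\vartheta}M_1+n_Qb^{2\vartheta},$$
where $n_Q$ is the number of points in $Q$. Since $M_1=b^{-m_*(1-1/\vartheta)}$, the restriction on $m_*$ means that $b^{2\vartheta}M_1\le M_1^{1/2}$. By (A.2), the minimum in (6) thus differs from $|\mathbf e_Q+\boldsymbol\Delta_Q|_2^2$ by $\preceq M_1^{1/2}+n_Qb^{2\vartheta}$.

There are $\preceq L^{-m}$ cubes, and $L^{-m}M_1^{1/2}=b^{-D_*/2}$. Summing over them and using (A.1),
$$|\hat v-v|\preceq n^{-1/2}+b^{2\vartheta}+n^{-1}b^{-D_*/2}=n^{-1/2}+2n^{-\gamma(D_*)}.\qquad\square$$

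### A.3 Proof of Remark 1

The components are Lipschitz, so the usual entropy bound for Hölder balls yields a uniform $\epsilon$-net of $\mathcal F\pm\mathcal F$ on $[-R,R]^m$ with log-cardinality $\preceq\epsilon^{-m_*/\vartheta}$. For each net element $F_0$, put $\mathbf r=\mathbf F-\mathbf F_0$. As in (A.2), simultaneously over the net,
$$\big||\hat{\mathbf S}-\mathbf F_0|_2^2-|\mathbf e+\boldsymbol\Delta|_2^2-|\mathbf r|_2^2\big|\le\tfrac12|\mathbf r|_2^2+C(\log n)^C\epsilon^{-m_*/\vartheta}.$$
Hence $n^{-1}\min_{F_0}|\hat{\mathbf S}-\mathbf F_0|_2^2$ estimates $v$ with error $\preceq n^{-1/2}+\epsilon^2+n^{-1}\epsilon^{-m_*/\vartheta}$. Take $\epsilon=n^{-\vartheta/(2\vartheta+m_*)}$. $\square$

## B Proofs of Theorems 2 and 3

All the lower bounds use one family of laws, with $(\mathbf X,\mathbf Y,\mathbf Z)=(\mathbf U,\mathbf V,\mathbf W)$. Let $\mathbf W$ have standard normal margins, and let $F$ satisfy $|F|\le1/2$ and $\mathbb EF(\mathbf W)=0$. Under $P_F$, the conditional density of $(U_1,V_1)$ given $\mathbf W$ is
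$$\phi(u)\phi(v)\{1+F(\mathbf W)(\operatorname{sgn}u+\operatorname{sgn}v)\}.\tag{B.1}$$
The other coordinates of $\mathbf U$ and $\mathbf V$ are standard normal and independent of everything else. Since $\mathbb EF(\mathbf W)=0$, both $U_1$ and $V_1$ are standard normal. Direct integration gives $\mathbb E(U_1V_1\mid\mathbf W)=0$ and
$$f_1=g_1=(2/\pi)^{1/2}F,\qquad\Omega_{1,1}=-(2/\pi)\,\mathbb EF^2(\mathbf W).\tag{B.2}$$

Suppose that $y'$ is a sign with $\mathbb E(y'\mid\mathbf W)=2F(\mathbf W)$. Draw two independent standard normal variables, pick one by a fair coin, and replace its sign by $y'$. The resulting pair has density (B.1). Thus a draw of $(\mathbf W,y')$ yields a draw from $P_F$, with no knowledge of $F$.

### B.1 Proof of Theorem 2

Choose a rational $c_2$ with $\gamma(m/\vartheta)<2c_2<\tau$. Then $1-2c_2<mc_2/(2\vartheta^2)$. We can therefore choose a rational $c_1\in(0,c_2/\vartheta^2]$ with $1-2c_2<mc_1/2$. Condition 2 applies to $(c_1,c_2)$, and $\rho\lesssim N^{-\vartheta^2}$.

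Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. For a small constant $c_0>0$, define
$$u_l(w)=\sum_{z=1}^N\sigma_{l,z}\,\chi\{N\Phi(w)-z+1\},\qquad F_{\boldsymbol\sigma}(\mathbf w)=\frac{c_0\rho}2\prod_{l=1}^mu_l(w_l).$$
This function need not be centered, so we replace $\chi$ by $\chi(2t)-\chi(2t-1)$ and keep the same notation. The new $\chi$ is supported in $(0,1)$, is bounded by one in absolute value, and has integral zero. For $\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_m)$ we now have $\mathbb EF_{\boldsymbol\sigma}(\mathbf W)=0$ and $\mathbb EF_{\boldsymbol\sigma}^2(\mathbf W)\asymp\rho^2\gg n^{-\tau}$.

*Membership in the model.* Put $b=c'N^{-\vartheta}$. For a small constant $c'$, we have $\|bu_l\|_\vartheta\le1$. Hence $b\sum_l\epsilon_lu_l(w_l)\in\mathcal F_1$ for all signs $\epsilon_l$. By polarization,
$$\prod_{l=1}^mu_l=\frac1{2^mm!}\sum_{\boldsymbol\epsilon\in\{\pm1\}^m}\Big(\prod_l\epsilon_l\Big)\Big(\sum_l\epsilon_lu_l\Big)^m.$$
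Let $\psi$ be smooth, compactly supported and equal to $t^m$ on $[-m,m]$. The identity expresses $(2/\pi)^{1/2}F_{\boldsymbol\sigma}$ as a sum of $2^m$ terms $h_{\boldsymbol\epsilon}(b\sum_l\epsilon_lu_l)$, where $h_{\boldsymbol\epsilon}(y)$ is a bounded multiple of $c_0\rho\,\psi(y/b)$. We have $\|h_{\boldsymbol\epsilon}\|_\vartheta\lesssim c_0\rho N^{\vartheta^2}\lesssim c_0$. For small $c_0$ the sum therefore belongs to $\mathcal F$. By (B.2), every $P_{F_{\boldsymbol\sigma}}$ lies in $\mathcal P^{\rm ind}$ and has $|\boldsymbol\Omega|_\infty\ge n^{-\tau}$.

*The reduction.* Given a clause $(\mathbf z,y)$, draw independent uniform variables $t_1,\dots,t_m$ on $(0,1)$, and set $W_l=\Phi^{-1}\{(z_l-1+t_l)/N\}$. Then $\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_m)$, and $\mathbf W$ determines $\mathbf z$. Draw a sign $y'$ with mean $c_0y\prod_l\chi(t_l)$.

In the planted case, $\mathbb E(y'\mid\mathbf W,\boldsymbol\sigma)=2F_{\boldsymbol\sigma}(\mathbf W)$. In the random case, $y'$ is a fair sign independent of $\mathbf W$. The $n$ clauses are thus converted into a sample from $P_{F_{\boldsymbol\sigma}}$ or from $P_0$, respectively. By Condition 2, the average of $P_{F_{\boldsymbol\sigma}}(\text{reject})$ over $\boldsymbol\sigma$ is at most $P_0(\text{reject})+o(1)$. This proves the first assertion.

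For the second, choose rationals $c_1>2/m$ and $c_3\ge\vartheta^2c_1$ with $2c_3<\tau$. Use clauses with $c_2=0$, and multiply both $F_{\boldsymbol\sigma}$ and the mean of $y'$ by $n^{-c_3}$. The rest of the argument is unchanged. $\square$

### B.2 Proof of Theorem 3

Choose a rational $c_1\in(2/r,\varkappa)$, so that $2rN\le m$ for large $n$. Given a clause $(\mathbf z,y)$, draw fair signs $\epsilon_1,\dots,\epsilon_r$. Let $\mathbf v\in\mathbb R^{rN}$ have the entry $\epsilon_l$ in position $(l,z_l)$ for each $l$, and zeros elsewhere. Draw $\mathbf G\sim\mathcal N(\mathbf 0,\mathbf I_{rN})$. Set $\mathbf G'=\mathbf G+\mathbf v$ with probability
$$1\wedge\exp\{(|\mathbf G|_2^2-|\mathbf G+\mathbf v|_2^2)/2\},$$
and set $\mathbf G'=\mathbf G$ otherwise. This is a Metropolis step with a symmetric proposal, so $(\mathbf G,\mathbf G')$ is exchangeable. The acceptance probability is a positive constant depending only on $r$.

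Let $\mathbf W$ consist of $\mathbf G$, $\mathbf G'$ and $m-2rN$ further independent standard normal variables. Its margins are standard normal. Define
$$F_{\boldsymbol\sigma}(\mathbf W)=c_0\sin\{\pi\boldsymbol\sigma^\top(\mathbf G'-\mathbf G)/2\}.$$
For small $c_0$, the single-index function $(2/\pi)^{1/2}F_{\boldsymbol\sigma}$ belongs to $\mathcal F$. It has mean zero by exchangeability, and it vanishes when the step is rejected. Since $r$ is odd, on acceptance
$$F_{\boldsymbol\sigma}(\mathbf W)=(-1)^{(r-1)/2}c_0\prod_l\epsilon_l\sigma_{l,z_l}.$$
In particular, $\mathbb EF_{\boldsymbol\sigma}^2(\mathbf W)$ is a positive constant.

Draw $y'$ with mean $4c_0(-1)^{(r-1)/2}y\prod_l\epsilon_l$ on acceptance, and with mean zero otherwise. As $\rho=1/2$, the planted case yields a sample from $P_{F_{\boldsymbol\sigma}}$. The random case yields a sample from the law $P_0'$ with the same design and $F=0$. Condition 2 and (B.2) complete the proof. $\square$

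## C Proof of Theorem 4

The prior uses inner functions that oscillate at all dyadic scales. The finest scale randomizes the local phase of the regression function, and the coarser scales randomize its local frequency.

### C.1 The Prior

Fix a small $\epsilon>0$. Choose an integer $J$ with $L:=2^{-J}\asymp n^{-2/(4\vartheta^2+\vartheta D')}$, and set
$$\kappa=L^\epsilon,\qquad\lambda=\lceil\kappa^{-1}L^{-\vartheta}\rceil,\qquad a=\kappa^2\lambda^{-\vartheta},\qquad\Xi=\{\lambda+\tfrac12,\lambda+\tfrac32,\dots,2\lambda-\tfrac12\}.$$
Then $|\Xi|=\lambda$ and
$$a^2\asymp n^{-\gamma(D')}\kappa^{4+2\vartheta},\qquad na^2L^{\vartheta D'/2}\asymp\kappa^{4+2\vartheta}.\tag{C.1}$$
We take $\epsilon$ so small that $a^2\gg n^{-\tau}$.

Let $\zeta$ be a random variable with all moments finite, whose characteristic function vanishes outside $(-1,1)$. Its density may be taken proportional to the squared modulus of the Fourier transform of a smooth function supported in $(-1/2,1/2)$. Let $\zeta_{l,j,\nu}$, for $l\in[m]$, $3\le j\le J$ and $0\le\nu<2^j$, be independent copies of $\zeta$, extended periodically in $\nu$. Let $\chi$ be smooth, supported in $(-1,2)$ and equal to $1+t$ on $[0,1]$. Define
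$$h_l(t)=t+\kappa\sum_{j=3}^J2^{-j\vartheta}\sum_{\nu\in\mathbb Z}\zeta_{l,j,\nu}\,\chi(2^jt-\nu).\tag{C.2}$$
Note that $h_l(t+1)=h_l(t)+1$.

Partition $[m]$ into groups $\mathcal G_1,\dots,\mathcal G_{m_*}$ of sizes $m_1,\dots,m_{m_*}$. With independent fair signs $\sigma_{\boldsymbol\xi}$, put
$$G(\mathbf y)=\lambda^{-m_*/2}\sum_{\boldsymbol\xi\in\Xi^{m_*}}\sigma_{\boldsymbol\xi}\cos(2\pi\boldsymbol\xi^\top\mathbf y),\qquad H_g(\mathbf w)=\sum_{l\in\mathcal G_g}h_l\{2\Phi(w_l)\},$$
and let $F=aG(H_1,\dots,H_{m_*})$. The design is $\mathbf W\sim\mathcal N(\mathbf 0,\mathbf I_m)$.

Let $\mathcal E$ be the event that $\max|\zeta_{l,j,\nu}|\le\kappa^{-1/2}$ and $\sup|G|\le\kappa^{-1}$. There are $O(1/L)$ coefficients, so the first bound holds with probability tending to one by Markov's inequality for a high moment. The second does so by Hoeffding's inequality on a grid of $\lambda^{O(1)}$ points. Thus $\mathbb P(\mathcal E)\ge1/2$ for large $n$. On $\mathcal E$, the function $F$ has three properties.

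*It belongs to the model.* We have $\|h_l-\mathrm{id}\|_\vartheta\lesssim J\kappa^{1/2}\to0$, and in particular $1/2\le h_l'\le2$. Hence $c'H_g\in\mathcal F_1$ for a small constant $c'$. Bernstein's inequality for trigonometric polynomials gives $\|aG(\cdot/c')\|_\vartheta\lesssim a\lambda^\vartheta\kappa^{-1}=\kappa$. So $(2/\pi)^{1/2}F\in\mathcal F$ and $|F|\le1/2$.

*It is centered.* The variable $2\Phi(W_1)$ is uniform on $[0,2]$. Adding one to it changes the sign of $F$, because the frequencies are half-integers.

*It is not small.* The function $G^2$ has period one in each argument and integral $1/2$ over the unit cube. Each $h_l\{2\Phi(W_l)\}$, taken modulo one, has density at least $1/2$. So does each $H_g$, and the $H_g$ are independent. Therefore $\mathbb EF^2(\mathbf W)\ge2^{-m_*-1}a^2$.

Let $\pi$ be the law of $P_F$ given $\mathcal E$. By (B.2), it is supported on the set required in Theorem 4.

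### C.2 The Overlap of Two Draws

Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The next lemma is proved in Appendix H.

**Lemma 4.** Let $h_1,\dots,h_r$ be as in (C.2), with no conditioning. Let $\tilde h_1,\dots,\tilde h_r$ be fixed smooth functions with $1/2\le\tilde h_l'\le2$. Fix $\xi\in\Xi$, let $\tilde\Xi$ be $\Xi$ or $-\Xi$, and put
$$Z_l(\xi,\tilde\xi)=\int_0^1\mathrm e\{\xi h_l(t)+\tilde\xi\tilde h_l(t)\}\,\mathrm dt,\qquad S=\frac1\lambda\sum_{\tilde\xi\in\tilde\Xi}\prod_{l=1}^r|Z_l(\xi,\tilde\xi)|^2.$$
Then, for every integer $u\ge1$,
$$(\mathbb ES^u)^{1/u}\le(Cu^2J)^r\,L^{\min(\vartheta r,\ \vartheta+2r-1)}.$$

Let $\tilde F$ be an independent copy of $F$, and write $\langle F,\tilde F\rangle$ for their inner product under the design. By the product formula for cosines,
$$\langle F,\tilde F\rangle=\frac{a^2}{2\lambda^{m_*}}\operatorname{Re}\sum_\pm\sum_{\boldsymbol\xi,\tilde{\boldsymbol\xi}\in\Xi^{m_*}}\sigma_{\boldsymbol\xi}\tilde\sigma_{\tilde{\boldsymbol\xi}}\prod_{g=1}^{m_*}\prod_{l\in\mathcal G_g}Z_l(\xi_g,\pm\tilde\xi_g).$$
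Here we used that the integrands have period one, since $\xi_g\pm\tilde\xi_g$ is an integer.

Fix inner functions $\tilde h_l$ with $1/2\le\tilde h_l'\le2$. Apply Inequality 2 to the signs $\sigma$ and then to the signs $\tilde\sigma$. Minkowski's inequality for the average over $\boldsymbol\xi$ then gives
$$\{\mathbb E\langle F,\tilde F\rangle^{2u}\}^{1/u}\le Cu^2a^4\max_{\pm,\,\boldsymbol\xi}\Big\{\mathbb E\prod_{g=1}^{m_*}S_g^u\Big\}^{1/u},$$
where $S_g$ is the quantity of Lemma 4 for the group $\mathcal G_g$ and the frequency $\xi_g$. The $S_g$ are independent. By Lemma 4, the right side is at most $Cu^{2m+2}J^ma^4L^{\vartheta D'}$.

Conditioning both draws on $\mathcal E$ increases absolute moments by a factor of at most four. Hence, for every integer $t\ge1$,
$$\mathbb E_{\pi\otimes\pi}|\langle F,\tilde F\rangle|^t\le4\big(Ct^{m+1}J^{m/2}a^2L^{\vartheta D'/2}\big)^t.\tag{C.3}$$

### C.3 Completion of the Proof

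Let $\varsigma_i=\operatorname{sgn}U_{i,1}+\operatorname{sgn}V_{i,1}$. By (B.1), the likelihood ratio of the mixture with respect to $P_0$ is
$$\sum_{A\subset[n]}\Lambda_A,\qquad\Lambda_A=\mathbb E_\pi\prod_{i\in A}F(\mathbf W_i)\varsigma_i.$$
Under $P_0$, the term $\Lambda_A$ is orthogonal to every function that omits some observation indexed by $A$. In particular the $\Lambda_A$ are mutually orthogonal, and $\mathbb E_{P_0}\Lambda_A^2=\mathbb E_{\pi\otimes\pi}(2\langle F,\tilde F\rangle)^{|A|}$.

If $T$ has order $d$, only the terms with $1\le|A|\le d$ contribute to the difference of means. By the Cauchy–Schwarz inequality, (C.3) and (C.1), the squared difference is at most
$$\operatorname{Var}_{P_0}(T)\sum_{t=1}^d\binom nt\mathbb E_{\pi\otimes\pi}(2\langle F,\tilde F\rangle)^t\le4\operatorname{Var}_{P_0}(T)\sum_{t=1}^d\big(Cd^{m+1}J^{m/2}\kappa^{4+2\vartheta}\big)^t.$$
Now $\kappa$ is of the order of a fixed negative power of $n$, and $J\asymp\log n$. For a small $c>0$ and $d\le n^c$, the right side is at most $n^{-2c}\operatorname{Var}_{P_0}(T)$. $\square$

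## D Some Useful Inequalities

**Inequality 1** (Hoeffding; Hanson–Wright, see Rudelson and Vershynin, 2013). Let $e_1,\dots,e_n$ be independent, centered and bounded by $R_0$. Let $\mathbf a$ be a vector and $\mathbf D$ a matrix with zero diagonal. For $x\ge1$, each of the bounds
$$|\mathbf a^\top\mathbf e|\le CR_0|\mathbf a|_2\,x^{1/2},\qquad|\mathbf e^\top\mathbf{De}|\le CR_0^2\|\mathbf D\|_{\rm F}\,x$$
holds with probability at least $1-2\exp(-x)$.

**Inequality 2** (symmetrization and Khintchine–Kahane, see de la Peña and Giné, 1999). Let $X_i$ be independent centered random elements of a Hilbert space. For $t\ge2$,
$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|^t\Big)^{1/t}\le2t^{1/2}\Big\{\mathbb E\Big(\sum_i\|X_i\|^2\Big)^{t/2}\Big\}^{1/t}.$$

## E Proof of Lemma 1

Since $\Phi(1-\Phi)\lesssim\phi$, the quantile $\Phi^{-1}(x)$ is a Lipschitz function of $\log\{x/(1-x)\}$. The logit of the $i$th uniform order statistic is distributed as $\log\Gamma_i-\log\Gamma'_{n+1-i}$, where the subscripts are the shapes of independent standard gamma variables. Also $\mathbb E\log^2(\Gamma_i/i)\lesssim1/i$. Thus the $i$th normal order statistic has mean squared distance $\lesssim i^{-1}+(n+1-i)^{-1}$ from $\Phi^{-1}\{i/(n+1)\}$. Summing over $i$ proves the first two bounds. The third follows by comparing both normal samples with these quantiles. $\square$

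## F Proof of Lemma 2

Let $\mathbf H=\mathbf I-\mathbf M$. Its eigenvalues lie in $[0,1]$, its rank is that of $\boldsymbol\Psi$, and $H_{ii}\le(\boldsymbol{\Psi\Psi}^\top)_{ii}\le0.1$. The diagonal entries of $\mathbf M\circ\mathbf M$ therefore lie in $[0.81,1]$. Its off-diagonal row sums are at most $(\mathbf H^2)_{ii}\le H_{ii}\le0.1$.

The symmetric matrix $\mathbf M\circ\mathbf M-\mathbf I$ thus has row-sum norm and operator norm at most $0.29$. Consequently $\boldsymbol\omega$ exists, and its entries lie in $[1/2,3/2]$. This gives the eigenvalue bounds for $\mathbf A$. The diagonal of $\mathbf A$ is $(\mathbf M\circ\mathbf M)\boldsymbol\omega=\mathbf 1$.

The $i$th entry of $(\mathbf M\circ\mathbf M)(\boldsymbol\omega-\mathbf 1)$ is $1-(\mathbf M^2)_{ii}\in[0,2H_{ii}]$. Hence $|\boldsymbol\omega-\mathbf 1|_2\le3\|\mathbf H\|_{\rm F}$, and
$$\|\mathbf A-\mathbf I\|_{\rm F}\le|\boldsymbol\omega-\mathbf 1|_2+\|\mathbf M^2-\mathbf I\|_{\rm F}\le5\|\mathbf H\|_{\rm F}\le5\{\operatorname{rank}(\boldsymbol\Psi)\}^{1/2}.$$
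Finally, the singular values of $\mathbf M\boldsymbol\Psi$ have the form $s/(1+s^2)\le1/2$, which gives the last assertion. $\square$

## G Proof of Lemma 3

Call a polynomial *bounded* if its degree and coefficients are $O(1)$. An *atom* is a function $q\{P(\mathbf u)\}$ on $[-1,1]^m$, where $P$ is a bounded polynomial map into $\mathbb R^{m_*}$ and $\|q\|_\vartheta=O(1)$. Let $\mathcal A$ consist of the sums of $O(1)$ products of $O(1)$ atoms. The implied constants may grow at each of the finitely many steps below. With this convention, $\mathcal A$ contains the bounded polynomials and is closed under sums and products.

*Step 1.* We claim that every linear form and every composite function $z$ occurring in the definition of $F$ satisfies
$$z(\mathbf w_Q+L\mathbf u)=z_0+LP(\mathbf u)+bG(\mathbf u)+O(b^\vartheta),\tag{G.1}$$
where $z_0$ is a constant, $P$ is a bounded polynomial and $G\in\mathcal A$. This is clear for linear forms, and it is preserved by sums. It remains to treat $h(z)$, where $h\in\mathcal H$ and the vector $z$ satisfies (G.1) coordinatewise.

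As $h$ is Lipschitz and $b=L\eta$,
$$h(z)=h\{z_0+L(P+\eta G)\}+O(b^\vartheta).$$
Since $b=L^\vartheta$, Taylor's formula gives
$$h(z_0+L\mathbf s)=h(z_0)+Lp_0(\mathbf s)+bq(\mathbf s).$$
Here $p_0$ is a bounded polynomial, and $q$ has bounded $\vartheta$-norm on any fixed ball. The argument $P+\eta G$ is bounded, so after a smooth cutoff we may assume that $\|q\|_\vartheta=O(1)$. Expanding the polynomial gives $Lp_0(P+\eta G)=Lp_0(P)+bG_1$ with $G_1\in\mathcal A$.

Let $q_\eta$ be the convolution of $q$, at scale $\eta$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\tilde\vartheta$. Then $\sup|q-q_\eta|\lesssim\eta^\vartheta$. Differentiating the kernel shows that $\|\eta^{|\alpha|}\partial^\alpha q_\eta\|_\vartheta\lesssim1$ for $|\alpha|\le\tilde\vartheta$. By Taylor's formula,
$$q(P+\eta G)=\sum_{|\alpha|\le\tilde\vartheta}\frac{(\eta^{|\alpha|}\partial^\alpha q_\eta)(P)}{\alpha!}\,G^\alpha+O(\eta^\vartheta).$$
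The sum belongs to $\mathcal A$, and $b\eta^\vartheta=b^\vartheta$. This proves (G.1) for $h(z)$, and by induction for $F$. For $F$ itself, $z_0$ is a signed sum of boundedly many values of members of $\mathcal H$, so it is bounded.

*Step 2.* Pad the function $G$ in (G.1) so that it consists of $C_0$ products of $C_0$ atoms. Round the polynomials in the atoms to a frame. Atoms are Lipschitz in these coefficients, so the error is $O(n^{-1})=O(b^\vartheta)$.

Every $q$ with $\|q\|_\vartheta\lesssim1$ has a uniformly convergent expansion
$$q(\mathbf s)=\sum_{j\ge0}\sum_{\boldsymbol\nu}c_{j,\boldsymbol\nu}\mathcal B(2^j\mathbf s-\boldsymbol\nu),\qquad|c_{j,\boldsymbol\nu}|\lesssim2^{-j\vartheta},$$
on any fixed cube (DeVore and Popov, 1988). Insert these expansions into each product, and write $|\mathbf j|=j_1+\dots+j_{C_0}$. The terms with $2^{|\mathbf j|}>\eta^{-1}$ contribute $\preceq b\eta^\vartheta=b^\vartheta$ to $bG$.

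The other terms are multiples of the features (4). For each $\mathbf j$ there are $O(2^{m_*|\mathbf j|})$ of them, with coefficients $O(b2^{-\vartheta|\mathbf j|})$. The squares of all these coefficients sum to
$$\preceq b^2(1+\eta^{2\vartheta-m_*})=b^2+b^{2\vartheta}\eta^{-m_*}.$$
The part $z_0+LP$ is a combination of the monomial features with bounded coefficients. Normalizing $\boldsymbol\psi$ costs only a logarithmic factor. $\square$

## H Proof of Lemma 4

Divide the circle $\mathbb R/\mathbb Z$ into the intervals $I=[\nu L,(\nu+1)L)$. Let $Z_{l,I}(\tilde\xi)$ be the integral defining $Z_l$, restricted to $I$. Write $\operatorname{ave}$ for the average over $\tilde\xi\in\tilde\Xi$. We use three facts.

(a) *Averaging over $\zeta_{l,J,\nu}$ alone makes $Z_{l,I}$ vanish.* For $t\in I$, this variable enters $2\pi\xi h_l(t)$ with a coefficient of at least $2\pi\lambda\kappa L^\vartheta>1$. The characteristic function of $\zeta$ is zero there.

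(b) *Let $I$ lie in $[\nu'2^{-j},(\nu'+1)2^{-j})$, where $3\le j\le J$. The average of $|Z_{l,I}|^2$ over $\zeta_{l,j,\nu'}$ alone is at most $2L^{1+\vartheta}2^{j(\vartheta-1)}$.* To see this, write $|Z_{l,I}|^2$ as a double integral over $t,t'\in I$. As $\chi$ has slope one on $[0,1]$, the variable enters the phase with coefficient $2\pi\xi\kappa2^{-j(\vartheta-1)}(t-t')$. The averaged integrand thus vanishes unless $|t-t'|\le L^\vartheta2^{j(\vartheta-1)}$.

(c) *Always, $\operatorname{ave}|Z_{l,I}|^2\le2L^{1+\vartheta}$.* Substitute $y=\tilde h_l(t)$. The image of $I$ has length at most one, and the functions $\mathrm e(\tilde\xi y)$ are orthonormal on any unit interval. Bessel's inequality gives $\sum_{\tilde\xi}|Z_{l,I}|^2\le\int_I\mathrm dt/\tilde h_l'(t)\le2L$. It remains to note that $\lambda\ge L^{-\vartheta}$.

*Step 1: reduction to a positive sum.* For a cell $Q=I_1\times\dots\times I_r$, let
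$$T_Q=\operatorname{ave}\prod_{l=1}^r|Z_{l,I_l}|^2,\qquad S^*=\sum_QT_Q.$$
Fix $l$, and condition on everything except the coefficients $\zeta_{l,J,\cdot}$. By (a), the vectors $Z_{l,I}(\cdot)$ are centered. The one with index $\nu$ depends only on the coefficients with indices $\nu-1$, $\nu$ and $\nu+1$. Hence the vectors whose indices lie in one residue class modulo four are independent.

Now $S^{1/2}$ is the norm of $\sum_{I_1}Z_{1,I_1}\prod_{l>1}Z_l$ in $L^2(\operatorname{ave})$. Apply Inequality 2 with $t=2u$ to each residue class. At the cost of a factor $Cu^{1/2}$, this replaces the sum over $I_1$ by a square sum. The result is again a Hilbert norm, now of an array indexed by $(I_1,\tilde\xi)$. Repeating the argument for $l=2,\dots,r$ gives
$$(\mathbb ES^u)^{1/u}\le(Cu)^r\{\mathbb E(S^*)^u\}^{1/u}.\tag{H.1}$$

*Step 2: adding one cell at a time.* Fix fewer than $u$ cells. Let $\mathscr G$ be generated by the coefficients $\zeta_{l,j,\nu}$ whose bump meets the $l$th side of one of these cells. The variables $T_Q$ of the fixed cells are $\mathscr G$-measurable. Given $\mathscr G$, different coordinates $l$ remain independent.

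For an interval $I$, let $s_l(I)$ be the larger of $L$ and the distance on the circle from $I$ to the $l$th sides of the fixed cells. Put $s_l(I)=1$ if no cell is fixed. Set $Y_{l,I}=\mathbb E(|Z_{l,I}|^2\mid\mathscr G)$.

If $s=s_l(I)\ge16L$, choose $j$ with $s/16<2^{-j}\le s/8$. Then $3\le j\le J$. The bump of the coefficient in (b) lies within distance $s/4$ of $I$, so this coefficient is not among those generating $\mathscr G$. By (b),
$$\max_{\tilde\xi}Y_{l,I}\le CL^{1+\vartheta}s_l(I)^{1-\vartheta}.$$
If $s<16L$, the same bound follows from $|Z_{l,I}|\le L$. Combining it with (c) gives
$$(\operatorname{ave}Y_{l,I}^r)^{1/r}\le CL^{1+\vartheta}s_l(I)^{-\mu},\qquad\mu=(\vartheta-1)(r-1)/r.$$

For $s\in[L,1]$, at most $Cus/L$ intervals have $s_l(I)\le s$. Summing over the $J+1$ dyadic values of $s$,
$$\sum_I(\operatorname{ave}Y_{l,I}^r)^{1/r}\le CuJL^\vartheta\max(1,L^{1-\mu}).$$
By conditional independence and Hölder's inequality,
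$$\sum_Q\mathbb E(T_Q\mid\mathscr G)\le\prod_{l=1}^r\sum_I(\operatorname{ave}Y_{l,I}^r)^{1/r}\le(CuJ)^rL^{\min(\vartheta r,\ \vartheta+2r-1)},\tag{H.2}$$
where we used $r(\vartheta+1-\mu)=\vartheta+2r-1$.

Finally, expand $\mathbb E(S^*)^u=\sum_{Q_1,\dots,Q_u}\mathbb E(T_{Q_1}\cdots T_{Q_u})$. Apply (H.2) to the sum over $Q_u$ with $Q_1,\dots,Q_{u-1}$ fixed, then to the sum over $Q_{u-1}$, and so on. This bounds $\{\mathbb E(S^*)^u\}^{1/u}$ by the right side of (H.2). Together with (H.1), it proves the lemma. $\square$

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. Henri Poincaré Probab. Stat.* 50.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47.

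Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Chang, J., Du, Y., He, J. and Yao, Q. (2025). Testing independence and conditional independence in high dimensions via coordinatewise Gaussianization. arXiv:2504.02233.

Chen, S., Gollakota, A., Klivans, A. R. and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

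DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* 64.

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

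Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
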